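# On the convergence of quasi-Newton trust region methods without Lipschitz conditions or exact gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of quasi-Newton trust region methods depends on a bound on the second derivative matrices $B_k$ of the models. That bound is either assumed or derived from a Lipschitz condition on exact gradients. We show that it follows instead from the interaction between the updating formula and the trust region radius, provided that small radii are enlarged after very successful steps to the boundary. Let the objective function $F$ be bounded below, with a gradient that is uniformly continuous, or merely continuous on a compact region that contains the calculation. Function values are exact, but gradients may have arbitrary errors of a small relative size that does not depend on $F$. We prove that the norm of the calculated gradient falls to any given positive tolerance, with a bound on the number of iterations. The theorem covers the symmetric Broyden formula with four standard kinds of step, the angle-safeguarded BFGS formula with exact or truncated conjugate gradient steps, and the safeguarded symmetric rank one formula with exact steps. In the last case the safeguard constant must be small, and the permitted error depends on the dimension. We also show that, without its safeguard, the BFGS trust region method can converge to a nonstationary point of a strongly convex, continuously differentiable function of two variables.

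## 1. Introduction

We seek the minimum of a function $F$ of $n$ variables, given its values and estimates $g(x)$ of its gradient. The $k$-th iteration of a trust region method has a point $x_k$, the vector $g_k=g(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k$. It forms the model

$$Q_k(s)=F(x_k)+g_k^Ts+\tfrac12 s^TB_ks, \tag{1.1}$$

picks a step with $\|s_k\|\le\Delta_k$, and judges the step by the numbers

$$P_k=F(x_k)-Q_k(s_k),\qquad \rho_k=\{F(x_k)-F(x_k+s_k)\}/P_k. \tag{1.2}$$

Norms are Euclidean unless stated otherwise. In a quasi-Newton method the matrix is then either kept, or revised so that

$$B_{k+1}s_k=t_k,\qquad\text{where}\quad t_k=g(x_k+s_k)-g_k. \tag{1.3}$$

The calculation terminates as soon as $\|g_k\|\le\varepsilon$, for a given $\varepsilon>0$.

Powell (1984, 2010) proves termination in two stages. One stage shows that any matrices with $\|B_k\|=O(k)$ are adequate. The other checks this growth condition for a particular formula. For instance, the symmetric Broyden formula gives

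$$\|B_{k+1}\|\le\|B_k\|+3\,\|t_k\|/\|s_k\|, \tag{1.4}$$

and the last term is bounded when $g=\nabla F$ is Lipschitz continuous.

The second stage breaks down if the gradient is only continuous, or if it contains errors. A step may be as short as $\|g_k\|/\|B_k\|$, so even tiny relative errors allow the bound (1.4) to grow geometrically. Large matrices cause short steps, short steps cause large difference quotients, and large quotients enlarge the matrices. Our purpose is to prove that this cycle cannot defeat the classical methods.

We assume that $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is bounded below and finite at $x_1$, and we put $\mathcal L=\{x:F(x)\le F(x_1)\}$. Let $\mathcal D$ be a set that contains every point where a gradient is requested, and every point within some distance $\delta>0$ of $\mathcal L$. We assume that $F$ is continuously differentiable on a neighbourhood of $\mathcal D$, and that for each $\eta>0$ there is a number $\Lambda_0(\eta)\ge0$ such that

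$$\|\nabla F(y)-\nabla F(x)\|\le\eta+\Lambda_0(\eta)\,\|y-x\|,\qquad x\in\mathcal L,\quad y\in\mathcal D. \tag{1.5}$$

Condition (1.5) places no restriction on the modulus of continuity. It is automatic when $\mathcal D$ is compact, because $\nabla F$ is then bounded and uniformly continuous on $\mathcal D$. It also holds when $\nabla F$ is uniformly continuous on $\mathbb R^n$, as one sees by subdividing the segment from $x$ to $y$.

The errors in the gradients may be chosen by an adversary, subject to

$$\|g(y)-\nabla F(y)\|\le\zeta\max[\,\varepsilon,\|\nabla F(y)\|\,], \tag{1.6}$$

where $\zeta>0$ is a constant of the method. Thus both relative and absolute errors are admitted. The methods use no information about the errors or about $\Lambda_0$.

Several parts of this question have been studied before. Powell (1975) allows a uniformly continuous gradient, Carter (1991) allows relative errors in gradients, and Sun and Nocedal (2022) allow bounded errors in both values and gradients. All of them impose a bound on $B_k$ as a hypothesis. The same is true of the symmetric rank one analysis of Byrd, Khalfan and Schnabel (1996), and of the complexity theory for growing matrices of Diouane, Habiboullah and Orban (2024). Diouane, Habiboullah, Khouna and Orban (2026) verify their matrix hypothesis for limited memory formulae, under a generalized smoothness condition that still makes the gradient locally Lipschitz. Xie, Byrd and Nocedal (2020) and Shi, Xie, Byrd and Nocedal (2020) make the BFGS line search method tolerate errors by lengthening the interval over which gradients are differenced. We know of no earlier convergence theorem for the ordinary full memory trust region methods under conditions like (1.5) and (1.6).

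Section 2 describes the methods. Section 3 proves that they satisfy Powell's growth condition until termination, although the assumptions supply no bound on $\|t_k\|/\|s_k\|$, and deduces the main theorem. Section 4 gives the example of failure of the unsafeguarded BFGS method. Section 5 discusses the constants and the limitations of the results.

## 2. The range of methods

We fix constants $0<\rho_*\le\rho^*<1$, $\;0<\alpha\le\beta<1<\gamma\le\Gamma$ and $\Delta_*>0$. The new point is

$$x_{k+1}=x_k+s_k\ \text{ if }\rho_k\ge\rho_*,\qquad x_{k+1}=x_k\ \text{ if }\rho_k\le0, \tag{2.1}$$

and either choice is allowed in the remaining case. In particular, one may accept every decrease in $F$. Accordingly $g_{k+1}$ is $g_k+t_k$ or $g_k$. The new radius satisfies

$$\left.\begin{array}{ll}\alpha\|s_k\|\le\Delta_{k+1}\le\Gamma\Delta_k&\text{always,}\\ \Delta_{k+1}\le\beta\Delta_k&\text{if }\rho_k<\rho_*,\\ \Delta_{k+1}\ge\gamma\Delta_k&\text{if }\rho_k\ge\rho^*\text{ and }\|s_k\|=\Delta_k\le\Delta_*.\end{array}\right\} \tag{2.2}$$

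The last line is usual in practice, but it is not required by Powell (2010). The constant $\Delta_*$ accommodates an upper limit on the radius.

Every step has to give the Cauchy decrease

$$P_k\ge\tfrac12\|g_k\|\min[\,\Delta_k,\ \|g_k\|/\|B_k\|\,], \tag{2.3}$$

and has to have the property

$$\|B_ks_k\|<\tfrac12\|g_k\|\quad\Longrightarrow\quad\|s_k\|=\Delta_k\ \text{ and }\ -g_k^Ts_k\ge\tfrac34\|g_k\|\|s_k\|. \tag{2.4}$$

We call the $k$-th model *steep* if $\|g_k+B_kz\|>\frac12\|g_k\|$ for all $z$ with $\|z\|\le\|s_k\|$. On some iterations we also need the property

$$\text{the model is steep}\quad\Longrightarrow\quad\|s_k\|=\Delta_k\ \text{ and }\ P_k\ge\tfrac14\|g_k\|\|s_k\|. \tag{2.5}$$

An *exact step* is a global minimizer of $Q_k$ in the trust region. A *truncated conjugate gradient step* is given by the unpreconditioned procedure of Steihaug (1983), with a residual tolerance of at most $\frac12\|g_k\|$. Cauchy and dogleg steps have their usual meanings, the dogleg being used only when $B_k$ is positive definite.

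**Lemma 1** Exact, truncated conjugate gradient, dogleg and Cauchy steps satisfy (2.3) and (2.4). The first two kinds also satisfy (2.5).

**Proof** We drop the subscript $k$. Inequality (2.3) is standard (Nocedal and Wright, 1999, Chapter 4). So is the fact that an exact step satisfies

$$g+Bs=-\lambda s,\qquad\lambda\ge0,\qquad\lambda(\Delta-\|s\|)=0. \tag{2.6}$$

If $\|Bs\|<\frac12\|g\|$, then $g+Bs$ is nonzero and makes an angle of less than $\pi/6$ with $g$. This gives (2.4) for exact steps.

A step of any of the other kinds either equals $-\Delta g/\|g\|$ or satisfies $g^T(g+Bs)=0$. Indeed, this equation holds at the minimizer of the model along $-g$ and at the Newton point, and all conjugate gradient directions after the first are $B$-orthogonal to $g$. The equation implies $\|Bs\|\ge\|g\|$, so (2.4) holds again.

Now let $s$ be a truncated conjugate gradient step and let the model be steep. The choice $z=s$ shows that the residual test fails at $s$, so $\|s\|=\Delta$. Let $z_0=0,z_1,\ldots$ be the starting points of the segments of the conjugate gradient path. The residuals $r_l=g+Bz_l$ are mutually orthogonal, and the search direction from $z_i$ is a positive multiple of $-\bar r$, where

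$$\bar r=\sum_{l\le i}\|r_l\|^{-2}r_l\Big/\sum_{l\le i}\|r_l\|^{-2}.$$

Orthogonality gives $r_i^T\bar r=\|\bar r\|^2$, so the initial downward slope of the model on this segment is $\|\bar r\|$. Moreover $\bar r=g+B\bar z$, where $\bar z$ is a convex combination of the $z_l$. Hence the slope exceeds $\frac12\|g\|$. No segment passes the minimizer of the model on its line, so each one reduces the model by at least $\frac14\|g\|$ times its length. Summation gives (2.5).

For an exact step, steepness and (2.6) imply $\|s\|=\Delta$. The previous paragraph then applies to the truncated conjugate gradient step of the same subproblem, and the exact step reduces the model at least as much. ⋈

We turn to the matrices. The user may prescribe a level $\bar F\in(F(x_1),+\infty]$. If $F(x_k+s_k)>\bar F$, then no gradient is requested, and we set $t_k=0$ and $B_{k+1}=B_k$. This option admits barrier functions. Indeed, if $\{x:F(x)\le\bar F\}$ is compact and $F$ is continuously differentiable near it, then this set serves as $\mathcal D$. Alternatively, let $\bar F=+\infty$ and let $F$ be continuously differentiable on $\mathbb R^n$. Then a large ball serves as $\mathcal D$, provided that $\mathcal L$ and the radii are bounded.

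We require constants $p\in\{1,2\}$ and $K\ge1$, and a function $\Phi$ with $\Phi(B_k)\ge\|B_k\|^p$, such that each iteration is a *revision* or a *skip*. A revision satisfies

$$\Phi(B_{k+1})\le\Phi(B_k)-\left(\frac{\|B_ks_k\|}{\|s_k\|}\right)^p+\left(\frac{K\|t_k\|}{\|s_k\|}\right)^p. \tag{2.7}$$

A skip has $B_{k+1}=B_k$. Unless $F(x_k+s_k)>\bar F$, a skip must also satisfy (2.5) and

$$s_k^TB_ks_k\ge-\left\{\tfrac14(1-\rho^*)\|g_k\|+3\|t_k\|\right\}\|s_k\|. \tag{2.8}$$

This completes the definition of the range of methods.

Our main interest is in the following three methods, each of which obeys (2.1) and (2.2). We omit the subscript $k$, write $B_+$ for $B_{k+1}$, put $u=s/\|s\|$ and $r=t-Bs$, and let $c\in(0,1)$ be a constant.

*The symmetric Broyden method* (Powell, 1970) takes any of the steps of Lemma 1, and sets

$$B_+=B+\{ru^T+ur^T-(r^Tu)\,uu^T\}/\|s\|. \tag{2.9}$$

*The safeguarded BFGS method* has $B_1$ positive definite, and takes exact or truncated conjugate gradient steps. It applies the formula

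$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{tt^T}{t^Ts} \tag{2.10}$$

only if $t^Ts\ge c\|t\|\|s\|>0$, and otherwise keeps $B$. It may keep $B$ on any other iterations too, such as those that reject the step.

*The safeguarded symmetric rank one method* takes exact steps and has $c\le\frac18(1-\rho^*)$. It sets

$$B_+=B+rr^T/(r^Ts) \tag{2.11}$$

if $|r^Ts|\ge c\|r\|\|s\|>0$, and otherwise keeps $B$. This is the safeguard of Conn, Gould and Toint (1991).

**Lemma 2** These three methods are in the range, whatever the vectors $t_k$ may be. The first has $p=2$ and $K=\sqrt2$. The second has $p=1$ and $K=1/c$. The third has $p=1$, with $K$ depending only on $c$ and $n$.

**Proof** The first two cases use the familiar Frobenius norm and trace calculations; see Broyden, Dennis and Moré (1973) and Powell (1976). For (2.9), let $\Phi(B)=\|B\|_F^2$ and $\Pi=I-uu^T$. Every symmetric matrix satisfies

$$\|B\|_F^2=\|\Pi B\Pi\|_F^2+2\|Bu\|^2-(u^TBu)^2.$$

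Since $\Pi B_+\Pi=\Pi B\Pi$ and $B_+u=t/\|s\|$, inequality (2.7) follows.

For (2.10), the matrices stay positive definite, and we let $\Phi$ be the trace. Then (2.7) follows from

$$\frac{\|Bs\|^2}{s^TBs}\ge\frac{\|Bs\|}{\|s\|}\qquad\text{and}\qquad\frac{\|t\|^2}{t^Ts}\le\frac{\|t\|}{c\|s\|}.$$

Positive definiteness gives (2.8), and Lemma 1 gives (2.5).

For the third method, consider first a skip. Lemma 1 gives (2.5). Put $b=-s^TBs/\|s\|$, and suppose $b>0$, since otherwise (2.8) is trivial. By (2.6), the component of $Bs$ orthogonal to $s$ has length at most $\|g\|$, so $\|Bs\|\le\|g\|+b$. Hence

$$b=r^Tu-t^Tu\le c\,(\|t\|+\|g\|+b)+\|t\|.$$

Therefore $b\le2c\|g\|+3\|t\|$, which gives (2.8).

It remains to establish (2.7) for formula (2.11). Let $\sigma_1\ge\cdots\ge\sigma_n$ denote singular values, with $\sigma_{n+1}=0$, and define

$$w=8/c^2,\qquad W=\sum_{j=1}^nw^j,\qquad\Phi(B)=\sum_{j=1}^nw^j\sigma_j(B).$$

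There is a symmetric $H$ with $Hs=t$ and $\|H\|=\|t\|/\|s\|$, namely a multiple of a reflection or of the identity. Put $E=B-H$, $E_+=B_+-H$ and $v=Eu$. Then $|v^Tu|\ge c\|v\|>0$, and

$$E_+=E-\frac{vv^T}{v^Tu}=\Big(I-\frac{vu^T}{v^Tu}\Big)E.$$

It follows that $E_+u=0$, that $\|E_+-E\|\le\|v\|/c$, and that $\|E_+z\|\le2\|Ez\|/c$ for every $z$.

Let $m$ be the greatest index with $\sigma_m(E)>\frac12c\|v\|$, which exists because $\sigma_1(E)\ge\|v\|$. Fix $j$ with $m\le j\le n$, and let $Z$ be spanned by orthonormal eigenvectors of $E$ that belong to its $n-j$ smallest singular values. Write any $z\in Z$ as $au+z_\perp$, with $u^Tz_\perp=0$. Since $|v^Tz|=|u^TEz|\le\frac12c\|v\|\|z\|$, we have

$$c\|v\||a|\le|a\,v^Tu|\le\tfrac12c\|v\|\|z\|+\|v\|\|z_\perp\|.$$

Together with $\|z\|\le|a|+\|z_\perp\|$, this gives $\|z\|\le4\|z_\perp\|/c$. Thus $u\notin Z$, and every vector $y=z+\tau u$ satisfies

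$$\|E_+y\|=\|E_+z\|\le(2/c)\,\sigma_{j+1}(E)\,\|z\|\le w\,\sigma_{j+1}(E)\,\|y\|.$$

These vectors form a space of dimension $n-j+1$, so $\sigma_j(E_+)\le w\,\sigma_{j+1}(E)$. For $j<m$ we use $\sigma_j(E_+)\le\sigma_j(E)+\|v\|/c$ instead. Adding the weighted inequalities, we obtain

$$\Phi(E_+)-\Phi(E)\le-w^m\sigma_m(E)+\frac{w^m\|v\|}{c\,(w-1)}\le-\tfrac14c\,w^m\|v\|\le-\|v\|.$$

Finally, adding $\pm H$ to a matrix changes $\Phi$ by at most $W\|H\|$, and $\|v\|\ge\|Bu\|-\|H\|$. Hence (2.7) holds with $K=2W+1$. ⋈

## 3. The proof of termination

The idea is to compare the last two terms of (2.7) when the step is short. Both may be huge, but $\|t_k\|$ is then a small fraction of $\|g_k\|$, so $\Phi$ can increase only if $\|B_ks_k\|$ is a small fraction of $\|g_k\|$ too. In that case the model is nearly linear along the step, the iteration is very successful, and the radius grows. The bounds on consecutive increases therefore form a geometric series. We shall show that a previous decrease in $\Phi$ pays for the whole series, unless the series begins with a long step.

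We fix a method in the range, and define the constants

$$\theta=\tfrac18\min[\alpha,1-\rho^*],\qquad A=1+\frac{4\gamma}{\alpha(\gamma-1)},\qquad\xi=\frac{\theta}{2KA},\qquad\zeta=\tfrac14\xi. \tag{3.1}$$

They satisfy $\xi\le\theta/10$, $\;\xi\le\frac14(\gamma-1)$ and $A\xi\le\frac1{16}$. The assumptions of Section 1 are in force, with this $\zeta$. Every iteration that is carried out has $\|g_k\|>\varepsilon$.

**Lemma 3** There is a constant $\Lambda\ge\max[\,\Phi(B_1)^{1/p},\|g_1\|/\Delta_1]$ with the following two properties. For every iteration $k$ and every point $y$ where a gradient is requested,

$$\|g(y)-g_k\|\le\xi\|g_k\|+\Lambda\|y-x_k\|. \tag{3.2}$$

If $\Lambda\|s_k\|\le\xi\|g_k\|$, then $\|s_k\|\le\Delta_*$, $\;F(x_k+s_k)\le\bar F$ and

$$F(x_k+s_k)\le F(x_k)+g_k^Ts_k+2\xi\|g_k\|\|s_k\|. \tag{3.3}$$

For $\varepsilon\le1$, one can take $\Lambda\le2\Lambda_0(\zeta\varepsilon)+C_0$, with $C_0$ independent of $\varepsilon$ and of the errors.

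**Proof** By (1.5), a steepest descent step of length $\delta$ from $x\in\mathcal L$ reduces $F$ by at least $\delta\{\|\nabla F(x)\|-1-\delta\Lambda_0(1)\}$. As $F$ is bounded below, $\|\nabla F\|$ has a bound $G_0$ on $\mathcal L$. Hence $\|g_k\|\le G=2\max[1,\varepsilon,G_0]$. We choose

$$\delta'=\min\Big[\delta,\ \Delta_1,\ \Delta_*,\ \frac{\bar F-F(x_1)}{2G}\Big],\qquad\Lambda=\max\big[\,2\Lambda_0(\zeta\varepsilon),\ \Phi(B_1)^{1/p},\ G/\delta'\,\big].$$

Put $a=\max[\varepsilon,\|\nabla F(x_k)\|]$. Condition (1.6) and $\|g_k\|>\varepsilon$ give $(1-\zeta)a\le\|g_k\|$. For $y\in\mathcal D$, condition (1.5) gives

$$d=\|\nabla F(y)-\nabla F(x_k)\|\le\zeta a+\tfrac12\Lambda\|y-x_k\|. \tag{3.4}$$

The errors at $x_k$ and $y$ are at most $\zeta a$ and $\zeta(a+d)$. Thus $\|g(y)-g_k\|\le2\zeta a+(1+\zeta)d$, and (3.2) follows because $3+\zeta\le4(1-\zeta)$.

If $\Lambda\|s_k\|\le\xi\|g_k\|$, then $\|s_k\|\le\delta'$, so the segment from $x_k$ to $x_k+s_k$ is in $\mathcal D$. Integration of (3.4) along it gives

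$$F(x_k+s_k)-F(x_k)-g_k^Ts_k\le(2\zeta a+\Lambda\|s_k\|)\,\|s_k\|,$$

which implies (3.3). In turn, (3.3) gives $F(x_k+s_k)\le F(x_1)+2G\delta'\le\bar F$. ⋈

We call iteration $k$ *short* if $\Lambda\|s_k\|\le\xi\|g_k\|$, and *long* otherwise. By (3.2), every iteration satisfies

$$\frac{\|t_k\|}{\|s_k\|}\le h_k,\qquad\text{where}\quad h_k=2\max\Big[\frac{\xi\|g_k\|}{\|s_k\|},\ \Lambda\Big]. \tag{3.5}$$

In particular, a short iteration has $\|t_k\|\le2\xi\|g_k\|$. We call an iteration *expanding* if it is short, $\|s_k\|=\Delta_k$ and $\rho_k\ge\rho^*$. Lemma 3 and (2.2) show that an expanding iteration has $\Delta_{k+1}\ge\gamma\Delta_k$.

**Lemma 4** A short iteration is expanding in each of the following cases:

(a) $\|B_ks_k\|<\theta\|g_k\|$;

(b) the iteration is a skip and its model is steep.

**Proof** Expressions (1.2) and (3.3) give

$$(1-\rho_k)P_k=F(x_k+s_k)-Q_k(s_k)\le2\xi\|g_k\|\|s_k\|-\tfrac12s_k^TB_ks_k. \tag{3.6}$$

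In case (a), condition (2.4) provides $\|s_k\|=\Delta_k$ and

$$P_k\ge(\tfrac34-\tfrac12\theta)\|g_k\|\|s_k\|\ge\tfrac12\|g_k\|\|s_k\|.$$

Then (3.6) yields $1-\rho_k\le4\xi+\theta\le1-\rho^*$.

In case (b), conditions (2.5) and (2.8) apply, because $F(x_k+s_k)\le\bar F$. They give $\|s_k\|=\Delta_k$ and $P_k\ge\frac14\|g_k\|\|s_k\|$, and they bound the right hand side of (3.6) by $\{5\xi+\frac18(1-\rho^*)\}\|g_k\|\|s_k\|$. Hence $1-\rho_k\le20\xi+\frac12(1-\rho^*)\le1-\rho^*$. ⋈

**Lemma 5** Until termination, $\|B_k\|\le Mk^{1/p}$, where $M=2KA\Lambda$.

**Proof** The first iteration is not expanding, because $\Lambda\Delta_1\ge\|g_1\|$. We may therefore divide the iterations $1,\ldots,k-1$ into consecutive blocks, each consisting of one iteration that is not expanding, called its head, followed by zero or more expanding iterations. We show that a block increases $\Phi$ by at most $M^p$. This is sufficient, because $\Phi(B_1)\le M^p$.

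Consider a block with head $j$. If $l$ and $l+1$ both belong to it, then $\|s_{l+1}\|=\Delta_{l+1}$, so

$$\|s_{l+1}\|\ge\alpha\|s_l\|\ \text{ if }l=j,\qquad\|s_{l+1}\|\ge\gamma\|s_l\|\ \text{ if }l>j. \tag{3.7}$$

Further, iteration $l+1$ is short, so (3.5) gives

$$h_{l+1}\|s_{l+1}\|=2\xi\|g_{l+1}\|\le2\xi\|g_l\|+2\xi\|t_l\|\le(1+2\xi)\,h_l\|s_l\|.$$

Hence $h_{l+1}/h_l$ is at most $2/\alpha$ when $l=j$, and at most $(\gamma+1)/(2\gamma)$ when $l>j$. For every $i$ in the block, summation over the rest of the block gives

$$\sum_{l\ge i}\Big(\frac{K\|t_l\|}{\|s_l\|}\Big)^p\le\Big(K\sum_{l\ge i}h_l\Big)^p\le(KAh_i)^p. \tag{3.8}$$

If the head is long, then $h_j=2\Lambda$, and the required bound follows from (2.7) and (3.8) with $i=j$.

Now let the head be short. We show that the block does not increase $\Phi$ at all. This is obvious if it has no revisions. Otherwise, let $i$ be its first revision. We claim that

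$$\|B_is_i\|\ge\theta\|g_i\|. \tag{3.9}$$

Since iteration $i$ is short, we have $KAh_i=\theta\|g_i\|/\|s_i\|$. Therefore (3.9) implies that the negative term of (2.7) on iteration $i$ cancels the whole sum (3.8), as required.

Suppose that (3.9) is false. If $i=j$, then Lemma 4(a) makes the head expanding, which is a contradiction. Hence $i>j$. The iterations $j,\ldots,i-1$ are skips, so $B_i=B_j$. By (3.7), we have $\|s_j\|\le\|s_i\|/\alpha$ and

$$\|x_i-x_j\|\le\sum_{l=j}^{i-1}\|s_l\|\le\Big(\frac1\alpha+\frac1{\gamma-1}\Big)\|s_i\|\le(A-1)\|s_i\|.$$

We apply (3.2) at the short iteration $i$, with $y=x_j$, and find

$$\|g_j-g_i\|\le A\xi\|g_i\|\le\tfrac1{16}\|g_i\|.$$

Put $u=s_i/\|s_i\|$. Condition (2.4) gives $-u^Tg_i\ge\frac34\|g_i\|$. Moreover, every $z$ with $\|z\|\le\|s_j\|$ satisfies

$$|u^TB_jz|\le\|B_iu\|\|s_j\|\le\|B_is_i\|/\alpha\le\tfrac18\|g_i\|.$$

It follows that

$$\|g_j+B_jz\|\ge-u^T(g_j+B_jz)\ge\tfrac9{16}\|g_i\|\ge\tfrac9{17}\|g_j\|>\tfrac12\|g_j\|.$$

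Thus the $j$-th model is steep, and Lemma 4(b) makes the head expanding. This contradiction proves (3.9). ⋈

**Theorem 1** Let a method be in the range of Section 2; in particular, it may be any of the three methods of Lemma 2. Let $F$ satisfy the assumptions of Section 1, let its values be exact, and let the gradient errors satisfy (1.6), where $\varepsilon>0$ is arbitrary and $\zeta$ is given by (3.1). Then the method terminates after a finite number $N$ of iterations, at a point where $\|\nabla F\|\le\varepsilon/(1-\zeta)$.

Further, if $\varepsilon\le1$ and $T=\{1+\Lambda_0(\zeta\varepsilon)\}/\varepsilon^2$, then

$$N\le CT^2\quad\text{if }p=2,\qquad N\le\exp(CT)\quad\text{if }p=1, \tag{3.10}$$

where $C$ is independent of $\varepsilon$ and of the errors.

**Proof** With Lemma 5 available, we follow the counting argument of Powell (1984, 2010). Suppose that at least $N$ iterations are carried out. We show first that

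$$\Delta_k\ge\alpha\xi\varepsilon/(Mk^{1/p}),\qquad1\le k\le N+1. \tag{3.11}$$

This holds for $k=1$, because $\Delta_1\ge\|g_1\|/\Lambda$. If $\|s_k\|\le\xi\varepsilon/(Mk^{1/p})$, then iteration $k$ is short, and Lemma 5 gives $\|B_ks_k\|\le\xi\varepsilon<\theta\|g_k\|$. So $\Delta_{k+1}\ge\Delta_k$ by Lemma 4(a). Otherwise $\Delta_{k+1}\ge\alpha\|s_k\|>\alpha\xi\varepsilon/(Mk^{1/p})$. Thus (3.11) follows by induction.

Let $\mathcal S=\{k\le N:\rho_k\ge\rho_*\}$. The values $F(x_k)$ never increase, so (2.3), (3.11) and Lemma 5 give

$$\frac{\rho_*\alpha\xi\varepsilon^2}{2M}\sum_{k\in\mathcal S}k^{-1/p}\le F(x_1)-\inf F. \tag{3.12}$$

For $\ell\le N$, let $q(\ell)$ be the number of elements of $\mathcal S$ that do not exceed $\ell$. By (2.2) and (3.11),

$$\frac{\alpha\xi\varepsilon}{M(\ell+1)}\le\Delta_{\ell+1}\le\beta^{\ell-q(\ell)}\,\Gamma^{q(\ell)}\Delta_1.$$

Taking logarithms, we find $q(\ell)\ge\mu\ell$ for $L\le\ell\le N$. Here $\mu=\frac12\log(1/\beta)/\log(\Gamma/\beta)$, and $L$ is a positive integer of order $1+\log(M\Delta_1/\varepsilon)$ that is independent of $N$.

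Let $N\ge L$. If $p=2$, then the sum in (3.12) is at least $\mu\sqrt N$. If $p=1$, then summation by parts shows that it equals

$$\frac{q(N)}N+\sum_{\ell=1}^{N-1}\frac{q(\ell)}{\ell(\ell+1)}\ge\mu\log(N/L).$$

In both cases (3.12) bounds $N$, so the method terminates. For $\varepsilon\le1$, Lemma 3 gives $M/\varepsilon^2=O(T)$ and $L=O(1+\log T)$, which yields (3.10). The bound on the final $\|\nabla F\|$ follows from (1.6). ⋈

## 4. An example of failure without the safeguard

When $F$ is convex with a Lipschitz gradient, and gradients are exact, the quotient $\|t_k\|^2/t_k^Ts_k$ is bounded. The trace in formula (2.10) then grows at most linearly, and Powell's theorem applies without any angle safeguard. One might expect the Lipschitz condition to be removable in this case too. It is not.

**Theorem 2** Let $\alpha\in(0,1)$ and $\Delta_1>0$ be given. There exist a strongly convex, continuously differentiable function $F$ on $\mathbb R^2$, a point $x_1$ and a positive definite matrix $B_1$ with the following property. Let the gradients and steps be exact, let (2.1) hold, and let formula (2.10) be applied on every iteration. Let the radii satisfy $\Delta_{k+1}\ge\alpha\|s_k\|$ always, and $\Delta_{k+1}\ge\Delta_k$ when $\rho_k\ge1$. Then the points $x_k$ converge, but $\|\nabla F(x_k)\|\ge1$ for every $k$.

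As in the nonconvex line search example of Dai (2002), we prescribe the iterations first and find the function afterwards. Failures of the BFGS method on convex functions that are not differentiable are given by Xie (2026).

We use the following theorem of Azagra and Mudarra (2017). Let $\mathcal C\subset\mathbb R^n$ be compact, let $f:\mathcal C\to\mathbb R$, and let $g:\mathcal C\to\mathbb R^n$ be continuous. Suppose that

$$R(y,y')=f(y)-f(y')-g(y')^T(y-y')\ge0,\qquad y,y'\in\mathcal C, \tag{4.1}$$

with equality only if $g(y)=g(y')$. Then some convex, continuously differentiable function on $\mathbb R^n$ has the values $f$ and gradients $g$ on $\mathcal C$. Whitney's compatibility condition is automatic here, because (4.1) implies $R(y,y')\le\{g(y)-g(y')\}^T(y-y')$.

**Proof of Theorem 2** The notation of this proof is local. Put $e=(1,0)^T$ and $v(m)=(m,1)^T$. We describe the current matrix and gradient by five numbers, writing

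$$B=a\,ee^T+b\,v(m)v(m)^T,\qquad g=-q\,e+z\,v(m),$$

where $a,b,q,z$ are positive. Define

$$\ell=\frac qa,\qquad\chi=\frac{z^2}{bq\ell},\qquad\bar q=(1+\chi)q,\qquad\bar m=m+\frac{\chi q}z,\qquad\bar b=\frac b{1+\chi}.$$

Direct substitution gives

$$s=-B^{-1}g=\ell\,(1,-\bar m)^T,\qquad g=-\bar q\,e+z\,v(\bar m),\qquad s^TBs=\bar q\ell.$$

The first two terms of (2.10) form a symmetric matrix that annihilates $s$ and has last diagonal element $\bar b$. This matrix is therefore $\bar b\,v(\bar m)v(\bar m)^T$.

We prescribe the change in gradient $t=\kappa\ell\,e+\eta\,v(\bar m)$, with $\kappa>0$ and $\eta\ge0$. Then $t^Ts=\kappa\ell^2$, and completing the square in (2.10) gives

$$b_+=\bar b+\frac{\eta^2}{\kappa\ell^2},\qquad a_+=\frac{\kappa\bar b}{b_+},\qquad m_+=\bar m+\frac\eta{\ell b_+}. \tag{4.2}$$

If the step is accepted, then

$$z_+=z+\eta,\qquad q_+=\bar q-\kappa\ell+z_+(m_+-\bar m). \tag{4.3}$$

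If it is rejected and $\eta=0$, then $z_+=z$ and $q_+=\bar q$. We assign function values by the rule $f(x+s)=f(x)+(g+\frac12t)^Ts$, so that the ratio (1.2) is

$$\rho=2-\kappa\ell/\bar q. \tag{4.4}$$

*The iterations.* They run in cycles of three, numbered $j=J,J+1,\ldots$, where $J$ is large. Put

$$q_j=1/j!,\qquad a_j=j^8,\qquad\ell_j=q_j/a_j,\qquad E_j=q_j\ell_j,\qquad b_j=j/E_j.$$

We write $\asymp$ when a ratio is between two positive absolute constants, and $\sim$ when it is $1+O(1/j)$. All implied constants are independent of $J$. Note that $b_{j+1}\asymp j^2b_j=j^3/E_j$.

Suppose that cycle $j$ starts at a point $X_j$, with $q=q_j$, with $a/a_j$ and $b/b_j$ in $[\frac12,2]$, and with $z=1+\sum_{i=J}^{j-1}i^{-2}\le2$. For $j=J$ we take $a=a_J$ and $b=b_J$.

The first iteration has $\ell\asymp\ell_j$ and $\chi\asymp1/j$. We choose $\eta=j^{-2}$ and $\kappa=\eta^2/(b_{j+1}\ell^2)\asymp j$. Then $\kappa\ell\asymp j^{-7}q_j$, so $\rho>1$, and the step is accepted. Call the new point $X_j'$. Equations (4.2) and (4.3) give

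$$b_+\sim b_{j+1},\qquad a_+\asymp1/j,\qquad m_+-\bar m\asymp j^{-5}q_j,\qquad q_+\sim q_j.$$

The second iteration has $\ell\asymp jq_j$, and we denote this value of $\ell$ by $w_j$. It has $\chi\asymp j^{-12}$. We choose $\eta=0$ and $\kappa=a_j$. Then $\kappa\ell\asymp j^9q_j$, so $\rho<0$, and the trial point, $Y_j$ say, is rejected. Now $a_+=a_j$, $\;b_+\sim b_{j+1}$ and $q_+\sim q_j$.

The third iteration has $\ell\sim\ell_j$ and $\chi\asymp j^{-3}$. We choose $\eta=0$ and $\kappa=(\bar q-q_{j+1})/\ell\sim a_j$. Then $\rho>1$, and the step is accepted, giving $X_{j+1}$. Now $q_+=q_{j+1}$, $\;a_+\sim a_{j+1}$ and $b_+\sim b_{j+1}$. For large $J$, the construction therefore continues indefinitely, and every cycle starts with $a\sim a_j$ and $b\sim b_j$.

The number $m$ increases by $O(q_j/j)$ during cycle $j$, and neither these increments nor $a,b,q,z$ depend on its initial value. We choose that value so that $m\to0$. Then $m$ and $\bar m$ are $O(q_j/j)$ throughout cycle $j$. The accepted steps and the reductions in $f$ are summable, so we may choose $x_1=X_J$ and $f(X_J)$ to make $X_j\to0$ and $f(X_j)\to0$.

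All the steps are inside their trust regions when $J$ is large. Indeed, the first two have length $O(w_J)$. After the rejection of $Y_j$, the radius is at least $\alpha w_j$ for three iterations, whose steps have length $O(w_j/j)$. Thus each $s=-B^{-1}g$ is the unique exact step.

*The function.* Let $\mathcal C$ consist of the origin and all the points $X_j,X_j',Y_j$. Put $f(0)=0$ and $g(0)=(0,\lim z)^T$. Using superscripts for components, we sum the steps and reductions to obtain the following table, each entry being correct in the sense of $\sim$.

| $y$ | $y^{(1)}$ | $g^{(1)}(y)$ | $f(y)$ |
|---|---|---|---|
| $X_j$ | $-2\ell_j$ | $-q_j$ | $\frac32E_j$ |
| $X_j'$ | $-\ell_j$ | $-q_j$ | $\frac12E_j$ |
| $Y_j$ | $w_j$ | $a_jw_j$ | $\frac12a_jw_j^2$ |

The points are distinct, $\mathcal C$ is compact, and $g$ is continuous on $\mathcal C$.

Put $S(y)=y^{(1)}g^{(1)}(y)\ge0$. The table shows that both $f(y)$ and $S(y)-f(y)$ are at least $\{\frac14-O(1/J)\}S(y)$. The second coordinate is $O(E_j/j)$ at $X_j$ and $X_j'$, and $O(q_jw_j/j)$ at $Y_j$. Hence both $y^{(2)}$ and $\|y\|^2$ are $O(S(y)/J)$ on $\mathcal C$. We write (4.1) in the form

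$$R(y,y')=f(y)+\{S(y')-f(y')\}-g^{(1)}(y')\,y^{(1)}-g^{(2)}(y')\,(y-y')^{(2)}.$$

The last term is $O(\{S(y)+S(y')\}/J)$. The third term is nonnegative unless the first coordinates of $y$ and $y'$ have the same strict sign. If they do, and the points are from different cycles, then the third term is also $O(\{S(y)+S(y')\}/J)$. The reason is that, at the later point, the first coordinate and the first gradient component are both smaller by a factor $O(1/J)$. For large $J$, these remarks give

$$R(y,y')\ge\tfrac15\{S(y)+S(y')\}\ge\|y-y'\|^2$$

for all distinct $y$ and $y'$, apart from the pairs $\{X_j,X_j'\}$. For such a pair, in either order, $R=\frac12\kappa\ell^2$ with $\kappa\asymp j$, while $\|y-y'\|^2\le2\ell^2$. So $R(y,y')\ge\|y-y'\|^2$ holds throughout $\mathcal C$.

It follows that the data $f(y)-\frac12\|y\|^2$ and $g(y)-y$ satisfy (4.1) strictly when $y\ne y'$. We take a convex, continuously differentiable extension of them and add $\frac12\|y\|^2$. The resulting function $F$ is strongly convex and generates the prescribed iterations. The second component of every $\nabla F(x_k)$ is $z\ge1$. ⋈

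## 5. Discussion

With exact gradients, the iterates do not depend on $\varepsilon$ before termination. Theorem 1 then shows that an infinite calculation has $\liminf\|\nabla F(x_k)\|=0$, however poor the modulus of continuity of $\nabla F$ may be. If in addition $F$ is convex and $\mathcal L$ is bounded, then $F(x_k)$ tends to the least value of $F$. In the example of Section 4, the angle between $t_k$ and $s_k$ tends to $\pi/2$ on the first iteration of each cycle, so the safeguard would suppress the revisions that make $B_k$ large.

If $\nabla F$ is Hölder continuous with exponent $\nu\in(0,1]$, then (1.5) holds with $\Lambda_0(\eta)=O(\eta^{1-1/\nu})$. Hence the symmetric Broyden method needs $O(\varepsilon^{-2-2/\nu})$ iterations, without knowledge of $\nu$. When $\nu=1$, the two bounds (3.10) have the orders that Diouane, Habiboullah and Orban (2024) obtain for exact gradients by assuming $\|B_k\|=O(k^{1/2})$ and $\|B_k\|=O(k)$. The errors (1.6) therefore cost nothing in the order of these bounds. We do not claim that the bounds are attained by the three methods.

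The constants (3.1) were chosen for a simple proof, and they can be improved for the symmetric Broyden method, which has no short skips. Only Lemma 4(a) and the case $i=j$ of Lemma 5 are then needed. For example, let $\alpha=\frac12$, $\gamma=2$ and $\rho^*=\frac34$, and take $\theta=0.17$ and $\xi=0.02$, so that $\theta+4\xi=1-\rho^*$. The ratios $h_{l+1}/h_l$ in a block are at most $2.08$ at the head and $0.52$ afterwards, which gives $\sum h_l^2\le7h_j^2$. The required cancellation is the inequality $56\xi^2\le\theta^2$, which is true. Thus relative errors of one half of one per cent are tolerated in every dimension. In contrast, our value of $\zeta$ is proportional to $c$ for the BFGS method, and it decreases exponentially with $n$ for the symmetric rank one method. When $c$ is tiny, the main content of the theorem for those two methods is the removal of the Lipschitz condition.

Three limitations remain. Errors in the values of $F$ are not treated. The symmetric rank one method is covered only for exact steps, because our proof of (2.8) uses (2.6). Finally, our range does not contain the range of Powell (2010), and in particular it forces small radii to grow after very successful steps to the boundary. That requirement supplies the geometric series (3.8), and we do not know whether the three methods converge under (1.5) and (1.6) without it.

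## References

D. Azagra and C. Mudarra (2017), "Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$", *Proc. London Math. Soc.*, Vol. 114, pp. 133–158.

C.G. Broyden, J.E. Dennis and J.J. Moré (1973), "On the local and superlinear convergence of quasi-Newton methods", *J. Inst. Math. Appl.*, Vol. 12, pp. 223–245.

R.H. Byrd, H.F. Khalfan and R.B. Schnabel (1996), "Analysis of a symmetric rank-one trust region method", *SIAM J. Optimization*, Vol. 6, pp. 1025–1039.

R.G. Carter (1991), "On the global convergence of trust region algorithms using inexact gradient information", *SIAM J. Numer. Anal.*, Vol. 28, pp. 251–265.

A.R. Conn, N.I.M. Gould and Ph.L. Toint (1991), "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Math. Programming*, Vol. 50, pp. 177–195.

Y.-H. Dai (2002), "Convergence properties of the BFGS algorithm", *SIAM J. Optimization*, Vol. 13, pp. 693–701.

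Y. Diouane, M.L. Habiboullah, A. Khouna and D. Orban (2026), "Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness", arXiv:2609.33238.

Y. Diouane, M.L. Habiboullah and D. Orban (2024), "Complexity of trust-region methods in the presence of unbounded Hessian approximations", arXiv:2408.06243.

J. Nocedal and S.J. Wright (1999), *Numerical Optimization*, Springer (New York).

M.J.D. Powell (1970), "A new algorithm for unconstrained optimization", in *Nonlinear Programming*, Academic Press (New York), pp. 31–65.

M.J.D. Powell (1975), "Convergence properties of a class of minimization algorithms", in *Nonlinear Programming 2*, Academic Press (New York), pp. 1–27.

M.J.D. Powell (1976), "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in *Nonlinear Programming*, SIAM–AMS Proceedings, Vol. 9, pp. 53–72.

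M.J.D. Powell (1984), "On the global convergence of trust region algorithms for unconstrained minimization", *Math. Programming*, Vol. 29, pp. 297–303.

M.J.D. Powell (2010), "On the convergence of a wide range of trust region methods for unconstrained optimization", *IMA J. Numer. Anal.*, Vol. 30, pp. 289–301 (Report DAMTP 2008/NA06).

H.-J.M. Shi, Y. Xie, R. Byrd and J. Nocedal (2020), "A noise-tolerant quasi-Newton algorithm for unconstrained optimization", arXiv:2010.04352.

T. Steihaug (1983), "The conjugate gradient method and trust regions in large scale optimization", *SIAM J. Numer. Anal.*, Vol. 20, pp. 626–637.

S. Sun and J. Nocedal (2022), "A trust region method for the optimization of noisy functions", arXiv:2201.00973.

Y. Xie (2026), "BFGS on convex nonsmooth functions: convergence and failure", arXiv:2611.39599.

Y. Xie, R.H. Byrd and J. Nocedal (2020), "Analysis of the BFGS method with errors", *SIAM J. Optimization*, Vol. 30, pp. 182–209.
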